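# Viscosity approximation for a sequence of quasinonexpansive mappings without stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the iteration $x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n$ in a Hilbert space, where $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{S_n\}$ is strongly quasinonexpansive type with the condition (Z). Aoyama and Kohsaka proved its strong convergence for contraction-like mappings $f_n$ that coincide on the common fixed point set. We assume instead that $\{f_n\}$ is contractive in the mean at one common fixed point $w$, and prove strong convergence to $w$ under three averaged conditions on the points $f_n(w)$. For mappings defined on the whole of an infinite-dimensional space, these conditions are also necessary for convergence to hold for all such $\{S_n\}$ whose common fixed point set contains $w$ and lies in a given closed convex set. We apply the result to incremental and randomly sampled hybrid steepest descent methods.

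**MSC:** 47H09; 47H10; 47J25

**Keywords:** viscosity approximation method; quasinonexpansive mapping; fixed point; averaging; hybrid steepest descent method

## 1 Introduction

Let $\{S_n\}$ be quasinonexpansive self-mappings of a closed convex subset $C$ of a Hilbert space, with common fixed point set $F\neq\emptyset$. We ask which mappings $f_n:C\to C$ make the viscosity iteration

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n \tag{1.1}$$

converge strongly to a point $w\in F$. Here $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{S_n\}$ is strongly quasinonexpansive type with the condition (Z). In Section 3 we give three sufficient conditions on the points $f_n(w)$, assuming that $\{f_n\}$ is contractive in the mean at $w$. In Section 4 we take $C$ to be a whole infinite-dimensional space. We show that the conditions are then necessary if convergence is required for all such $\{S_n\}$ with common fixed point set between $\{w\}$ and $F$. Section 5 treats variational inequalities whose operator is available only through samples.

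The method originates with Halpern [1] and Moudafi [2]. Maingé [3] and Wongchan and Saejung [4] studied it for one quasinonexpansive mapping, and Aoyama and Kimura [5] for sequences of contractions and nonexpansive mappings. Our starting point is the theorem of Aoyama and Kohsaka [6, Theorem 3.1]. It requires the $f_n$ to be $\theta$-contractions with respect to $F$ and to be *stable on $F$*, which means that $f_n(z)$ does not depend on $n$ when $z\in F$. Later work of Aoyama allows anchors $f_n\equiv u_n$ that converge in norm; see [7] and [8, Theorem 4.2]. For related schemes, errors summable in norm are treated in [9, 10], and quantitative results on inexact schemes are given in [11]. In our theorem the points $f_n(w)$ may be unbounded or have no convergent subsequence, and infinitely many $f_n$ may be expansive.

Averaging over intervals of bounded total step size comes from stochastic approximation, where it was used by Kushner and Clark [12]. Wang, Chong, and Kulkarni [13] showed that the Kushner–Clark condition on the errors is necessary and sufficient, under suitable assumptions, for unconstrained schemes in Hilbert space. That condition is not sufficient for (1.1). Example 4.6 shows that even a norm-convergent series of errors can destroy strong convergence when the $S_n$ are linear projections. What is needed is a compactness property of averages over a *fixed number* of steps, the condition (M3) below. To our knowledge, this condition and the resulting characterization are new.

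## 2 Preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\|P_Dx-p\|^2+\|x-P_Dx\|^2\le\|x-p\|^2\qquad(x\in H,\ p\in D). \tag{2.1}$$

A mapping $S:C\to C$ is *quasinonexpansive* if it has a fixed point and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\mathrm{Fix}(S)$. Its fixed point set is then closed and convex [14, Theorem 1]. Let $\{S_n\}$ be quasinonexpansive mappings with $F=\bigcap_n\mathrm{Fix}(S_n)\ne\emptyset$. We call $\{S_n\}$ *admissible* if both assumptions of [6] hold for every bounded sequence $\{y_n\}$ in $C$:

- (*strongly quasinonexpansive type*) if $\|y_n-p\|-\|S_ny_n-p\|\to0$ for some $p\in F$, then $S_ny_n-y_n\to0$;
- (*condition* (Z)) if $S_ny_n-y_n\to0$, then all weak cluster points of $\{y_n\}$ lie in $F$.

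By (2.1), the constant sequence $\{P_D\}$ on $H$ is admissible. Both properties pass to subsequences; compare [15, Lemmas 3.5 and 3.6].

**Lemma 2.1** *Let $\{S_n\}$ be admissible, $p\in F$, and $\{x_n\}$ a bounded sequence in $C$. If $\|x_{n_k}-p\|^2-\|S_{n_k}x_{n_k}-p\|^2\to0$ along a subsequence, then $S_{n_k}x_{n_k}-x_{n_k}\to0$ and the weak cluster points of $\{x_{n_k}\}$ lie in $F$.*

*Proof* Replace the remaining terms $x_n$ by $p$, and use $a-b\le\sqrt{a^2-b^2}$ for $a\ge b\ge0$. □

Throughout the paper, $\{\alpha_n\}$ is a sequence in $(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. A *block* is a set $J$ of consecutive positive integers, possibly empty, with $\sum_{n\in J}\alpha_n\le1$. A statement holds *for all late blocks* if, for some $m$, it holds for all blocks in $[m,\infty)$. For a real sequence $\{c_n\}$ put

$$\Lambda(c_n)=\lim_{m\to\infty}\sup\Big\{\sum_{n\in J}c_n: J\subset[m,\infty)\text{ is a block}\Big\}\in[0,\infty].$$

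The following rules are immediate from the definition and will be used freely.

**Lemma 2.2** *The functional $\Lambda$ is monotone, subadditive, positively homogeneous, and independent of finitely many terms. Moreover:*

(i) *$\Lambda(\alpha_n)=1$ and $\limsup_nc_n\le\Lambda(c_n)$;*

(ii) *if $c_n\ge0$, $\Lambda(c_n)<\infty$, and $\varepsilon_n\to0$, then $\Lambda(\varepsilon_nc_n)=0$;*

(iii) *$\Lambda(\pm(c_{n+1}-c_n))\le2\limsup_n|c_n|$; in particular, $\Lambda(c_{n+1})=\Lambda(c_n)$ if $c_n\to0$.*

We say that mappings $f_n:C\to C$ are *contractive in the mean at* $w\in C$ if there are $\theta_n\ge0$ such that

$$\|f_n(x)-f_n(w)\|\le\theta_n\|x-w\|\quad(x\in C),\qquad \alpha_n\theta_n\to0,\qquad\Lambda(\alpha_n\theta_n)<1 .$$

The last two requirements hold when $\theta_n=\theta<1$. We write

$$q_n=1-\alpha_n+\alpha_n\theta_n,\qquad\beta_n=\alpha_n(1+\theta_n),$$

so that $\beta_n\to0$ and $\Lambda(\beta_n)<\infty$. The next lemma is a block version of the familiar recursion lemma in [9].

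**Lemma 2.3** *Let $\theta_n$ and $q_n$ be as above and $r\in\{1,2\}$. Suppose that $\xi_n\ge0$ and $\xi_{n+1}\le q_n^r\xi_n+c_n$ for all $n$. If $\Lambda(c_n)<\infty$, then $\{\xi_n\}$ is bounded. If $\Lambda(c_n)=0$, then $\xi_n\to0$.*

*Proof* Fix $\theta\in(\Lambda(\alpha_n\theta_n),1)$ and $\lambda>\Lambda(c_n)$. For $j\ge2$, let $i=i(j)<j$ be the least index for which $J=\{i,\dots,j-1\}$ is a block. Then $i(j)\to\infty$ and $\sum_{n\in J}\alpha_n\to1$ as $j\to\infty$. Since $q_n\le e^{\alpha_n\theta_n-\alpha_n}$, for large $j$ we have

$$\prod_{n\in J}q_n^r\le\mu:=e^{-(1-\theta)/2},\qquad \pi_n:=\prod_{l=n+1}^{j-1}q_l^r\le e^2\quad(n\in J).$$

Iterating the assumed inequality gives $\xi_j\le\mu\xi_i+\sum_{n\in J}\pi_nc_n$.

For $s>0$, let $\nu(s)$ be the number of maximal runs of consecutive integers in $\{n\in J:\pi_n>s\}$. Each run is a block. Since $\pi_n-\pi_{n-1}=(1-q_n^r)\pi_n\le2e^2\alpha_n$, for large $j$ we obtain

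$$\sum_{n\in J}\pi_nc_n=\int_0^\infty\sum_{n\in J,\ \pi_n>s}c_n\,ds\le\lambda\int_0^\infty\nu(s)\,ds=\lambda\Big(\pi_i+\sum_{n=i+1}^{j-1}(\pi_n-\pi_{n-1})^+\Big)\le3e^2\lambda .$$

Thus $\xi_j\le\mu\xi_{i(j)}+3e^2\lambda$ for large $j$. By induction $\{\xi_j\}$ is bounded, and then $\limsup_j\xi_j\le3e^2\lambda/(1-\mu)$. Letting $\lambda$ decrease to $\Lambda(c_n)$ finishes the proof. □

## 3 Strong convergence without stability

The following is our main convergence theorem.

**Theorem 3.1** *Let $\{S_n\}$ be an admissible sequence of self-mappings of $C$ with common fixed point set $F$. Let $w\in F$, and let $f_n:C\to C$ be contractive in the mean at $w$. Put*

$$b_n=\alpha_n(f_n(w)-w),\qquad b_n^N=\frac{b_n+b_{n+1}+\dots+b_{n+N-1}}N,$$

*and suppose that the following hold:*

**(M1)** *$b_n\to0$ and $\Lambda(\|b_n\|)<\infty$;*

**(M2)** *$\Lambda(\langle b_n,p-w\rangle)=0$ for every $p\in F$;*

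**(M3)** *for every $\varepsilon>0$ there are $N\in\mathbb N$ and a finite-dimensional subspace $E$ of $H$ such that $\Lambda(\mathrm{dist}(b_n^N,E))\le\varepsilon$.*

*Then, for every $x_1\in C$, the sequence (1.1) converges strongly to $w$.*

The condition (M1) holds whenever $\{f_n(w)\}$ is bounded, and (M3) is automatic in finite dimensions. The condition (M2) is an averaged form of the inequality $\langle f(w)-w,p-w\rangle\le0$, which characterizes $w=P_Ff(w)$.

We prepare the proof with four lemmas. After a translation we may assume that $w=0$. Put $z_n=S_nx_n$. Since

$$x_{n+1}=(1-\alpha_n)z_n+\alpha_n(f_n(x_n)-f_n(0))+b_n$$

and $\|z_n\|\le\|x_n\|$, we have

$$\|x_{n+1}-b_n\|\le q_n\|x_n\|,\qquad\|x_{n+1}-z_n-b_n\|\le\beta_n\|x_n\|. \tag{3.1}$$

By (M1) and Lemma 2.3, there is $R>0$ with $\|x_n\|\le R$ for all $n$. Set

$$K=\{p\in F:\|p\|\le R\},\qquad d_n(p)=\|x_n-p\|^2-\|z_n-p\|^2\ge0\quad(p\in F).$$

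The first lemma rests on the cancellation behind Opial's lemma [16].

**Lemma 3.2** *We have $x_{n+1}-z_n\to0$ and $\Lambda(d_n(p))<\infty$ for $p\in F$. Moreover, $\Lambda(\|P_V(x_{n+1}-x_n)\|)<\infty$ for every finite-dimensional subspace $V$ of $\mathrm{span}\,F$.*

*Proof* By (3.1), $\gamma_n=\|x_{n+1}-z_n\|$ is at most $\|b_n\|+R\beta_n$. So $\gamma_n\to0$ and $\Lambda(\gamma_n)<\infty$. For $p\in F$,

$$d_n(p)\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2(R+\|p\|)\gamma_n,$$

and hence $\Lambda(d_n(p))<\infty$. The identity $2\langle x_n-z_n,p\rangle=d_n(0)-d_n(p)$ gives

$$|\langle x_{n+1}-x_n,p\rangle|\le\tfrac12(d_n(0)+d_n(p))+\|p\|\gamma_n .$$

Thus $\Lambda(|\langle x_{n+1}-x_n,p\rangle|)<\infty$ for $p\in F$, and therefore for $p\in\mathrm{span}\,F$. Apply this to an orthonormal basis of $V$. □

Call a subsequence $\{n_k\}$ *lossless* if $d_{n_k}(0)\to0$. By Lemmas 2.1 and 3.2, along a lossless subsequence $x_{n_k+1}-x_{n_k}\to0$ and all weak cluster points of $\{x_{n_k}\}$ lie in $K$.

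**Lemma 3.3** *Let $\{h_n\}$ be a bounded nonnegative sequence that tends to $0$ along every lossless subsequence. If $c_n\ge0$, $c_n\to0$, and $\Lambda(c_n)<\infty$, then $\Lambda(c_nh_n)=0$. In particular, this holds for $h_n=\|x_{n+1}-x_n\|$.*

*Proof* Let $\varepsilon>0$. There is $\delta>0$ such that $h_n\le\varepsilon$ for all large $n$ with $d_n(0)\le\delta$; otherwise we could extract a lossless subsequence on which $h_n>\varepsilon$. Hence $h_n\le\varepsilon+Bd_n(0)$ for large $n$, where $B=\sup_nh_n/\delta$. Since $c_n\to0$ and $\Lambda(d_n(0))<\infty$, Lemma 2.2(ii) gives $\Lambda(c_nd_n(0))=0$. Thus $\Lambda(c_nh_n)\le\varepsilon\Lambda(c_n)$. □

**Lemma 3.4** *For every $N\in\mathbb N$ and $p\in F$,*

$$\Lambda(\langle b_n-b_n^N,x_n\rangle)=0,\qquad\Lambda(\langle b_n^N,p\rangle)=0 .$$

*Proof* Put $a_n=\sum_{l=0}^{N-2}\frac{N-1-l}{N}b_{n+l}$. Then $b_n^N-b_n=a_{n+1}-a_n$. By (M1) and Lemma 2.2(iii), $a_n\to0$ and $\Lambda(\|a_{n+1}\|)<\infty$. The second assertion now follows from (M2) and Lemma 2.2(iii). For the first, write

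$$\langle b_n-b_n^N,x_n\rangle=\big(\langle a_n,x_n\rangle-\langle a_{n+1},x_{n+1}\rangle\big)+\langle a_{n+1},x_{n+1}-x_n\rangle$$

and apply Lemmas 2.2(iii) and 3.3. □

The last lemma approximates finitely many coordinates of $\{x_n\}$ by a step sequence in $F$.

**Lemma 3.5** *Let $E$ be a finite-dimensional subspace of $H$ and $\varepsilon>0$. There are $L\in\mathbb N$ and a sequence $\{p_n\}$ in a finite subset $Y$ of $K$ such that:*

(i) *every late block is a disjoint union of at most $L$ blocks on each of which $p_n$ is constant;*

(ii) *$\limsup_k\|P_E(x_{n_k}-p_{n_k})\|\le\varepsilon$ along every lossless subsequence.*

*Proof* For $\delta>0$ and a finite-dimensional subspace $V$ of $\mathrm{span}\,F$, the set

$$Z(V,\delta)=\{z\in K-K:\|P_Vz\|\le3\delta,\ \|P_Ez\|\ge\varepsilon\}$$

is weakly compact, and these sets are directed downward. A point $z$ common to all of them would satisfy $z=0$, by the choice $V=\mathbb Rz$, and also $\|P_Ez\|\ge\varepsilon$. So their intersection is empty, and we can fix $V$ and $\delta$ with $Z(V,\delta)=\emptyset$.

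Choose a finite set $Y\subset K$ such that $P_VY$ is a $\delta$-net of $P_VK$. Let $m_1=1$, and let $m_{i+1}$ be the first $n>m_i$ with $\|P_V(x_n-x_{m_i})\|>\delta$. If there is none, put $m_{i+1}=\infty$ and stop. For $m_i\le n<m_{i+1}$, let $p_n$ be one fixed minimizer of $\|P_V(x_{m_i}-p)\|$ over $p\in Y$.

If a block $J$ contains $l$ of the indices $m_i$, then

$$\sum_{n\in J}\|P_V(x_{n+1}-x_n)\|\ge(l-1)\delta .$$

So Lemma 3.2 yields (i).

Suppose that (ii) fails. Passing to a further subsequence, we have $x_{n_k}\rightharpoonup y\in K$, $p_{n_k}=p$, and $\|P_E(y-p)\|>\varepsilon$. Take $p'\in Y$ with $\|P_V(y-p')\|\le\delta$. For $m_i\le n<m_{i+1}$,

$$\|P_V(x_n-p_n)\|\le\delta+\|P_V(x_{m_i}-p')\|\le2\delta+\|P_V(x_n-p')\| .$$

Along $\{n_k\}$ this gives $\|P_V(y-p)\|\le3\delta$. Hence $y-p\in Z(V,\delta)$, a contradiction. □

*Proof of Theorem 3.1* Let $\varepsilon>0$. Choose $N$ and $E$ by (M3), and then $\{p_n\}$ by Lemma 3.5. Put $h_n=(\|P_E(x_n-p_n)\|-\varepsilon)^+$. Splitting $x_n-p_n$ along $E$ and $E^\perp$, we get

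$$\langle b_n^N,x_n\rangle\le\langle b_n^N,p_n\rangle+2R\,\mathrm{dist}(b_n^N,E)+\varepsilon\|b_n^N\|+\|b_n^N\|h_n .$$

Lemmas 3.4 and 3.5(i) give

$$\Lambda(\langle b_n^N,p_n\rangle)\le L\max_{p\in Y}\Lambda(\langle b_n^N,p\rangle)=0 .$$

Also $b_n^N\to0$ and $\Lambda(\|b_n^N\|)\le\Lambda(\|b_n\|)$, so Lemmas 3.3 and 3.5(ii) give $\Lambda(\|b_n^N\|h_n)=0$. Using Lemma 3.4 once more, we conclude that

$$\Lambda(\langle b_n,x_n\rangle)\le\big(2R+\Lambda(\|b_n\|)\big)\varepsilon .$$

Thus $\Lambda(\langle b_n,x_n\rangle)=0$, and Lemma 3.3 shows that $\Lambda(\langle b_n,x_{n+1}\rangle)=0$ as well. By (3.1),

$$\|x_{n+1}\|^2\le\|x_{n+1}-b_n\|^2+2\langle b_n,x_{n+1}\rangle\le q_n^2\|x_n\|^2+2\langle b_n,x_{n+1}\rangle .$$

Lemma 2.3 now gives $x_n\to0$. □

The hypotheses of the following special case do not refer to the limit.

**Corollary 3.6** *Let $\{S_n\}$ and $F$ be as in Theorem 3.1, and let $0\le\theta<1$. Let $f_n:C\to C$ satisfy $\|f_n(x)-f_n(z)\|\le\theta\|x-z\|$ for $x\in C$ and $z\in F$. Suppose that, for each $z\in F$, the sequence $\{f_n(z)\}$ is relatively compact and there is $f(z)\in H$ with*

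$$\Lambda(\alpha_n\langle f_n(z)-f(z),h\rangle)=0\qquad(h\in H).$$

*Then $P_F\circ f$ has a unique fixed point $w$, and the sequence (1.1) converges strongly to $w$.*

*Proof* For $y,z\in F$ and $h=f(y)-f(z)$,

$$\alpha_n\|h\|^2\le\alpha_n\langle f(y)-f_n(y),h\rangle+\alpha_n\langle f_n(z)-f(z),h\rangle+\alpha_n\theta\|y-z\|\|h\| .$$

Applying $\Lambda$ shows that $\|h\|\le\theta\|y-z\|$. So $P_F\circ f$ is a contraction on $F$. Let $w$ be its fixed point. Relative compactness gives (M1), and (M3) with $N=1$. The last assumption and $\langle f(w)-w,p-w\rangle\le0$ give (M2). □

By Lemma 2.2(ii), the assumptions on $\{f_n(z)\}$ hold if $f_n(z)\to f(z)$. Hence Corollary 3.6 contains [6, Theorem 3.1] and [8, Theorem 4.2].

## 4 Necessity of the conditions

In this section $C=H$ and $H$ is infinite-dimensional.

**Theorem 4.1** *Let $F\subset H$ be closed and convex, $w\in F$, and $x_1\in H$. Let $f_n:H\to H$ be contractive in the mean at $w$. The following are equivalent:*

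(a) *$b_n=\alpha_n(f_n(w)-w)$ satisfies* (M1), (M2), *and* (M3);

(b) *the sequence (1.1) converges strongly to $w$ for every admissible $\{S_n\}$ with $w\in\bigcap_n\mathrm{Fix}(S_n)\subset F$.*

*If $F$ is finite-dimensional and* (M1) *holds, they are also equivalent to:*

(c) *the sequence (1.1) converges strongly to $w$ for every admissible $\{S_n\}$ with $\bigcap_n\mathrm{Fix}(S_n)=F$.*

Again we assume that $w=0$. Note that (3.1) uses only $\|z_n\|\le\|x_n\|$. In the next three lemmas, $D$ is a closed convex set containing $0$. We suppose that (1.1) converges strongly to $0$ for every admissible $\{S_n\}$ whose common fixed point set is $D$.

**Lemma 4.2** *We have $b_n\to0$. If $\Lambda(\|b_n\|)<\infty$, then $\Lambda(\langle b_n,p\rangle)=0$ for all $p\in D$.*

*Proof* Take $S_n=P_D$. Then $x_n\to0$ and $z_n\to0$, so (3.1) gives $b_n\to0$. For $p\in D$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\langle x_{n+1}-z_n,x_{n+1}-p\rangle .$$

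Together with (3.1), this yields

$$2\langle b_n,p\rangle\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\|b_n\|\|x_{n+1}\|+2\beta_n\|x_n\|\|x_{n+1}-p\| .$$

Apply Lemma 2.2(ii) and (iii), noting that $\|x_n-p\|^2-\|p\|^2\to0$. □

Call $\{v_n\}$ a *test sequence* if $v_n\rightharpoonup0$ and $v_{n+1}-v_n\to0$. Every orthonormal sequence $\{g_k\}$ produces a test sequence of unit vectors by

$$e_n=(\cos\phi_n)g_k+(\sin\phi_n)g_{k+1},\qquad\phi_n=\frac\pi2\cdot\frac{n-k^2}{2k+1}\qquad(k^2\le n<(k+1)^2). \tag{4.1}$$

**Lemma 4.3** *Suppose that $D=\{0\}$, or that $D$ is finite-dimensional and* (M1) *holds. Then $\Lambda(\langle b_n,v_n\rangle)=0$ for every test sequence $\{v_n\}$ in $D^\perp$.*

*Proof* Assume first that $\|v_n\|=1$ for all $n$. Starting from $x_1$, define

$$\rho_n=\mathrm{dist}(x_n,D),\qquad\sigma_n=(1-\alpha_n)\min\{\rho_n,1\},\qquad z_n=P_Dx_n+\sigma_nv_n,$$

and $x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)z_n$. Since $v_n\perp D$, we have $P_Dz_n=P_Dx_n$ and $\mathrm{dist}(z_n,D)=\sigma_n$. Thus $z_n=x_n$ exactly when $x_n\in D$. By (2.1),

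$$\|z_n-p\|^2=\|P_Dx_n-p\|^2+\sigma_n^2\le\|x_n-p\|^2\qquad(p\in D).$$

Define $S_nx_n=z_n$, and $S_nx=P_Dx$ for $x\ne x_n$. Then $S_n$ is quasinonexpansive with $\mathrm{Fix}(S_n)=D$.

We check that $\{S_n\}$ is admissible. The sequence $\{x_n\}$ is bounded. Under (M1) this follows from (3.1) and Lemma 2.3. For $D=\{0\}$ it follows from

$$\|x_{n+1}\|\le1+\|b_n\|+\alpha_n\theta_n\|x_n\|,$$

because $b_n\to0$ and $\alpha_n\theta_n\to0$. Hence $x_{n+1}-z_n\to0$ by (3.1). It follows that $P_Dx_{n+1}-P_Dx_n\to0$ and $\rho_{n+1}-\sigma_n\to0$. As $\sigma_n\le1$, we also get $\sigma_{n+1}-\sigma_n\to0$. Therefore $z_{n+1}-z_n\to0$, and so

$$z_n-x_n\to0,\qquad x_n-P_Dx_n\rightharpoonup0. \tag{4.2}$$

Let $\{y_n\}$ be bounded. For each $n$, either $y_n=x_n$ or $S_ny_n=P_Dy_n$. Thus, for $p\in D$,

$$\|S_ny_n-y_n\|^2\le\max\big\{\|z_n-x_n\|^2,\ \|y_n-p\|^2-\|S_ny_n-p\|^2\big\},$$

and $\{S_n\}$ is strongly quasinonexpansive type. If $S_ny_n-y_n\to0$, the same alternative and (4.2) give $y_n-P_Dy_n\rightharpoonup0$. This proves the condition (Z).

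By our assumption, $x_n\to0$. For large $n$ we therefore have $\sigma_n=(1-\alpha_n)\rho_n\ge\rho_n-\beta_n\|x_n\|$, and (3.1) gives

$$\rho_{n+1}\ge\langle x_{n+1},v_n\rangle\ge\sigma_n+\langle b_n,v_n\rangle-\beta_n\|x_n\| .$$

So $\langle b_n,v_n\rangle\le\rho_{n+1}-\rho_n+2\beta_n\|x_n\|$, and $\Lambda(\langle b_n,v_n\rangle)=0$.

For a general test sequence, scale so that $\|v_n\|\le1/2$. Since $D^\perp$ is infinite-dimensional, it contains an orthonormal sequence $\{g_k\}$ with $g_k\perp v_n$ for $n<(k+1)^2$. The vectors (4.1) then satisfy $e_n\perp v_n$. Hence $v_n\pm\sqrt{1-\|v_n\|^2}\,e_n$ are two test sequences of unit vectors in $D^\perp$ whose mean is $v_n$. The subadditivity of $\Lambda$ completes the proof. □

**Lemma 4.4** *Under the assumptions of Lemma 4.3, both* (M1) *and* (M3) *hold.*

*Proof* For (M1), only the case $D=\{0\}$ needs proof, and we know that $b_n\to0$. If $\Lambda(\|b_n\|)=\infty$, there are successive disjoint blocks $J_k$ with $\sum_{n\in J_k}\|b_n\|\ge k$. Put $v_n=b_n/(k\|b_n\|)$ if $n\in J_k$ and $b_n\ne0$, and $v_n=0$ otherwise. Then $v_n\to0$ and $\Lambda(\langle b_n,v_n\rangle)\ge1$, contrary to Lemma 4.3.

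Suppose that (M3) fails for some $\varepsilon>0$. Let $H_0$ be the closed linear span of $D$ and $\{b_n\}$. Choose finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ that contain $D$ and whose union is dense in $H_0$. Since $\Lambda(\mathrm{dist}(b_n^k,E_k))>\varepsilon$ for each $k$, there are blocks $J_k=\{i_k,\dots,j_k-1\}$ such that

$$\sum_{n\in J_k}\mathrm{dist}(b_n^k,E_k)>\varepsilon,\qquad i_{k+1}>j_k+k,\qquad\|b_n\|\le k^{-2}\quad(n\ge i_k).$$

For $n\in J_k$, choose $u_n\in H_0\cap E_k^\perp$ with $\|u_n\|\le1$ and $\langle b_n^k,u_n\rangle=\mathrm{dist}(b_n^k,E_k)$. Put

$$v_m=\frac1k\sum_{n\in J_k,\ m-k<n\le m}u_n\qquad(i_k\le m<j_k+k),$$

and $v_m=0$ for all other $m$. On the $k$th range, $v_m$ lies in the unit ball of $H_0\cap E_k^\perp$, so $v_m\rightharpoonup0$. Also $\|v_{m+1}-v_m\|\le2/k$ for $i_k-1\le m<j_k+k$. Hence $\{v_m\}$ is a test sequence in $D^\perp$. On the other hand,

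$$\sum_{m=i_k}^{j_k+k-1}\langle b_m,v_m\rangle=\sum_{n\in J_k}\langle b_n^k,u_n\rangle>\varepsilon ,$$

and the terms with $m\ge j_k$ contribute at most $1/k$. Thus $\Lambda(\langle b_m,v_m\rangle)\ge\varepsilon$, contrary to Lemma 4.3. □

*Proof of Theorem 4.1* The condition (M2) passes to subsets of $F$, so Theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c). If (b) holds, then Lemma 4.4 with $D=\{0\}$ gives (M1) and (M3), and Lemma 4.2 with $D=F$ gives (M2). If $F$ is finite-dimensional and (M1) and (c) hold, apply both lemmas with $D=F$. □

We can now describe all additive errors that the theorem of Aoyama and Kohsaka tolerates for a fixed contraction.

**Corollary 4.5** *For a sequence $\{r_n\}$ in an infinite-dimensional Hilbert space $H$, the following are equivalent:*

(a) *for every admissible $\{S_n\}$ on $H$, every contraction $f:H\to H$, and every $x_1\in H$, the sequence*

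$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n+r_n$$

*converges strongly to the fixed point of $P_F\circ f$, where $F=\bigcap_n\mathrm{Fix}(S_n)$;*

(b) *$\{r_n\}$ satisfies* (M1) *and* (M3) *in place of $\{b_n\}$, and $\Lambda(\langle r_n,h\rangle)=0$ for all $h\in H$.*

*Proof* Assume (b), and let $w=P_Ff(w)$ and $f_n=f+r_n/\alpha_n$. Then $b_n=\alpha_n(f(w)-w)+r_n$ satisfies (M1) and (M2). It satisfies (M3) after we adjoin $f(w)-w$ to $E$. So Theorem 3.1 gives (a). Conversely, take $f=0$ in (a) and apply Theorem 4.1 with $F=H$, $w=0$, and $f_n\equiv r_n/\alpha_n$. □

Errors with $\sum\|r_n\|<\infty$ or $r_n/\alpha_n\to0$ satisfy $\Lambda(\|r_n\|)=0$, and hence (b). The next example shows the role of (M3).

**Example 4.6** Let $\alpha_n=1/n$, $w=0$, and let $\{g_k\}$ be orthonormal.

(i) Let $f_n\equiv g_n$. Then (M1) holds, and (M2) holds because $g_n\rightharpoonup0$. Since $\|b_n^N\|\le\alpha_n/\sqrt N$, the condition (M3) holds with $E=\{0\}$. So $x_n\to0$ for every admissible $\{S_n\}$ fixing $0$, although $\{f_n(0)\}$ has no convergent subsequence.

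(ii) Let $f_n\equiv e_n$, with $e_n$ as in (4.1). Again (M1) and (M2) hold. Moreover, $\sum_nb_n$ converges in norm. Indeed, the terms with $k^2\le n<(k+1)^2$ lie in $\mathrm{span}\{g_k,g_{k+1}\}$ and have total norm at most $3/k$.

Let $S_n$ be the orthogonal projection onto $\mathbb Re_n$. The common fixed point set is $\{0\}$. The sequence $\{S_n\}$ is admissible, by (2.1) and because $S_ny_n\rightharpoonup0$ for every bounded $\{y_n\}$. We have $x_{n+1}=t_ne_n$, where

$$t_1=1,\qquad t_{n+1}=\alpha_{n+1}+(1-\alpha_{n+1})\langle e_n,e_{n+1}\rangle t_n .$$

For $k^2\le n<(k+1)^2$,

$$\langle e_n,e_{n+1}\rangle=\cos\frac{\pi}{2(2k+1)}\ge1-\frac1{(k+1)^2}\ge1-\alpha_{n+1}.$$

Induction gives $t_n\ge1/2$. Thus $\{x_n\}$ converges weakly to $0$ but not strongly, and (M3) must fail.

**Remark 4.7** Theorem 4.1 concerns a class of sequences $\{S_n\}$; a particular member may converge under less. For instance, with $S_n=I$ in Example 4.6(ii), Kronecker's lemma gives $x_{n+1}=(e_1+\dots+e_n)/n\to0$. This also shows that (c) does not imply (a) when $F=H$.

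## 5 Application to a variational inequality problem

We apply Theorem 3.1 to the following problem.

**Problem 5.1** Let $F\subset H$ be nonempty, closed, and convex, and let $A:H\to H$ be such that $I-A$ is a contraction. Find $w\in F$ with $\langle p-w,Aw\rangle\ge0$ for all $p\in F$.

The unique solution is the fixed point of $P_F(I-A)$. Every strongly monotone Lipschitz operator has this form after scaling [6, Remark 4.2]. We replace $A$ in the hybrid steepest descent method [17] by samples $A_n:H\to H$:

$$x_{n+1}=S_nx_n-\alpha_nA_nS_nx_n. \tag{5.1}$$

For incremental and stochastic optimization methods with fixed point constraints, see also [18, 19].

**Theorem 5.2** *Let $w$ solve Problem 5.1, and let $I-A_n$ be $\theta_n$-Lipschitz. Suppose that one of the following holds.*

(i) *$A=\frac1m\sum_{i=1}^mB_i$, where $I-B_i$ is $\tau_i$-Lipschitz and $\frac1m\sum_i\tau_i<1$, and $(A_n,\theta_n)=(B_{i(n)},\tau_{i(n)})$. With $\nu_i(n)=\#\{l\le n:i(l)=i\}$, either*

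- *$\{\alpha_n\}$ is nonincreasing and $\nu_i(n)-n/m$ is bounded for each $i$, or*
- *$\alpha_n=1/n$ and $\nu_i(n)/n\to1/m$ for each $i$.*

(ii) *$H$ is separable, and the pairs $(A_nw,\theta_n)$ are integrable random vectors with $\mathbb E[A_1w]=Aw$ and $\mathbb E\theta_1<1$. Either*

- *they are stationary and ergodic, and $\alpha_n=1/n$, or*
- *they are independent, identically distributed, and square integrable, and $\sum\alpha_n^2<\infty$.*

*Then (5.1) converges strongly to $w$ for every $x_1\in H$ and every admissible $\{S_n\}$ on $H$ with common fixed point set $F$. In case* (ii), *this holds on an event of probability one that does not depend on $x_1$ or $\{S_n\}$.*

*Proof* The iteration (5.1) is (1.1) with $f_n=(I-A_n)S_n$. We have $\|f_n(x)-f_n(w)\|\le\theta_n\|x-w\|$ and $b_n=-\alpha_nA_nw$.

Put $\zeta_n=(A_nw,\theta_n)$, and let $g:H\times\mathbb R\to\mathbb R$ be Lipschitz. Let $\bar g$ be the average of the numbers $g(B_iw,\tau_i)$ in case (i), and $\bar g=\mathbb Eg(\zeta_1)$ in case (ii). Put $c_n=g(\zeta_n)-\bar g$ and $s_n=c_1+\dots+c_n$. We claim that $\Lambda(\alpha_nc_n)=0$, almost surely in case (ii). Write

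$$\alpha_nc_n=(\alpha_ns_n-\alpha_{n-1}s_{n-1})+(\alpha_{n-1}-\alpha_n)s_{n-1}.$$

In the first alternative of (i), $\{s_n\}$ is bounded, so $\alpha_ns_n\to0$ and the last term is absolutely summable. When $\alpha_n=1/n$, we have $s_n/n\to0$, by assumption or by Birkhoff's ergodic theorem, and the last term equals $\alpha_ns_{n-1}/(n-1)$. In the independent case, $\sum\alpha_nc_n$ converges almost surely, since its terms are centered and have summable variances. Lemma 2.2 gives the claim in each case. Consequently,

$$\Lambda(\alpha_ng(\zeta_n))\le\max\{\bar g,0\},\qquad\limsup_n\alpha_ng(\zeta_n)\le0 .$$

Taking $g(a,\theta)=\theta$ shows that $\{f_n\}$ is contractive in the mean at $w$. Taking $g=\|a\|$ gives (M1). For $p\in F$, the function $g=\langle a,w-p\rangle$ has mean $\langle Aw,w-p\rangle\le0$, which gives (M2) at $p$. In case (i), the condition (M3) holds with $E=\mathrm{span}\{B_1w,\dots,B_mw\}$.

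In case (ii), we use only the points $p$ of a countable dense subset of $F$; by (M1), the condition (M2) extends to all of $F$. We also use $g=\mathrm{dist}(a,E_k)$, where the $E_k$ are increasing finite-dimensional subspaces with dense union. The means of these functions tend to $0$ by dominated convergence, so (M3) holds with $N=1$. Only countably many null sets have been discarded, and none depends on $x_1$ or $\{S_n\}$. Theorem 3.1 now applies. □

**Remark 5.3** Case (i) covers the cyclic order and arbitrary reshuffling in each cycle. In case (ii), the mappings $S_n$ may depend on the whole sample path, including its future, and the ergodic alternative needs only first moments. The relaxed subgradient projections of [6, Example 4.5] are admissible and can be used in both cases.
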